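\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{phase}{Phase}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\calL}{\mathcal{L}}

\title{Two Points per Client Suffice for Federated Mixed Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study federated mixed regression when every client has only a constant number of data points. The clients form $k$ hidden clusters, each with its own regression model and its own unknown feature distribution. In this generality, known polynomial-time algorithms need some clients whose data volume grows with $k$. We show that two points per client suffice. Under only second-moment and anti-concentration conditions on the features, our algorithm recovers the models in polynomial time, and exactly when there is no noise. With any fixed number $n\ge2$ of points per client and balanced clusters, it succeeds at signal-to-noise ratio $k^{O(1/n)}$. Both requirements are necessary. With one point per client, the problem is as hard as worst-case lattice problems. At signal-to-noise ratio $k^{1/(20n)}$, every estimator needs superpolynomially many clients. The key tool is a boosting procedure that uses no labels: it alternately multiplies its features by the data and compresses them by canonical correlation analysis.
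\end{abstract}

\section{Introduction}

In clustered federated learning, a parameter server (PS) must train one model for each of $k$ groups of clients without being told which client belongs to which group \cite{GCYR20}. The basic statistical instance is mixed regression. Its main difficulty is that a typical client holds very little data, far too little to reveal its own model.

Su, Xu and Yang \cite{SXY22} proved global convergence for this problem with sub-Gaussian features whose distribution may depend on the cluster. Most of their clients may have $O(1)$ points, but the algorithm is started by \emph{anchor} clients that have $\tilde\Omega(k)$ points each. The required size has since been lowered to $\tilde\Omega(\sqrt k)$ \cite{JSK23}. For isotropic features with well-behaved higher moments, it can be made $k^{\varepsilon}$ for any fixed $\varepsilon>0$ \cite{KSKO20,DKK25}. At the other extreme, one point per client is enough if the features in every cluster are exactly standard Gaussian \cite{CQW26}. That assumption rules out the heterogeneity of features that motivates the federated setting. The following question has remained open, to our knowledge even without noise:
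\begin{quote}
\emph{If the feature distributions are unknown and differ across clusters, can the models be learned in polynomial time when every client has $O(1)$ data points?}
\end{quote}
We show that they can, that the right constant is two, and that the tolerable noise level is $k^{-\Theta(1/n)}$ times the separation of the models.

\paragraph{Contributions}
Let $d$ be the dimension, $\Delta$ the separation of the models and $\sigma$ the noise level. For this summary, suppose that the features are well conditioned and that each cluster has weight of order $1/k$.
\begin{itemize}
\item For every fixed $n\ge2$, we give a polynomial-time algorithm that uses $n$ points per client and needs no anchor clients and no initialization. It recovers all models to accuracy $O(\sigma)$ whenever $\Delta/\sigma\gtrsim k^{3/\lfloor n/2\rfloor}$ (Theorem~\ref{thm:main}). Features and noise may be heavy-tailed. For sub-Gaussian data, one more round attains the error rate of least squares with known labels (Theorem~\ref{thm:global}).
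\item We prove that $n\ge2$ and $\Delta/\sigma\ge k^{\Omega(1/n)}$ are both necessary. With $n=1$, the guarantee of Theorem~\ref{thm:main} is unattainable in polynomial time under a standard lattice assumption (Theorem~\ref{thm:one}). With $\Delta/\sigma=k^{1/(20n)}$, it is unattainable from polynomially many clients, regardless of running time (Theorem~\ref{thm:snr}).
\item The algorithm rests on a general theorem about mixtures observed in conditionally independent pairs (Theorem~\ref{thm:lift}). In polynomial time and without labels, it builds a $k$-dimensional representation in which each cluster indicator is approximately linear. The only requirement is that some positive combination of given features is small on the cluster and large off it.
\end{itemize}
The polynomial in our bounds has large degree, and the degree grows with $n$. When anchor clients are available, the algorithms of \cite{SXY22,JSK23} use far fewer clients and tolerate more noise. The constants in the exponents of our upper and lower bounds on $\Delta/\sigma$ do not match.

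\section{Related Work}

\noindent{\bf One Point per Client:}
For Gaussian features, the dependence of the running time on $k$ was reduced from exponential \cite{LL18} to subexponential \cite{CLS20}, quasi-polynomial \cite{DK20} and finally polynomial \cite{DK24,CQW26}. The last paper gives density estimation at every noise level and exact recovery without noise. All the bounds after \cite{LL18} assume one known Gaussian feature distribution for all clusters. Theorem~\ref{thm:one} shows that some strong assumption on the features is needed.

\medskip
\noindent{\bf Growing Local Datasets:}
Kong et al.\ \cite{KSS20} use clients with two points to estimate a $k$-dimensional subspace. They then use clients with $\tilde\Omega(\sqrt k)$ points to find the clusters within it. The algorithms of \cite{SXY22,JSK23} divide the work in the same way and allow cluster-dependent features. Sum-of-squares methods reach local size $k^{\varepsilon}$ in polynomial time, and polylogarithmic size in quasi-polynomial time \cite{KSKO20,DKK25}. In our algorithm, clients with two points do the clustering as well.

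\medskip
\noindent{\bf Paired Observations:}
Nonparametric mixtures can be identified and consistently estimated from grouped samples \cite{VS19,RVS20}, but these results give no polynomial bounds in high dimension. Canonical correlation analysis (CCA) of two conditionally independent views is known to retain the label information that is \emph{linear} in a given feature map \cite{AZ07,CKLS09}. Spectral contrastive learning extends this to nonlinear representations, provided that its loss can be minimized over a rich enough class \cite{HWGM21}. For two classes, co-training gives efficient algorithms \cite{BM98,BB10}. We construct a suitable nonlinear representation for $k$ classes in polynomial time.

\section{Problem Formulation}

There are $M$ independent clients. Each has a hidden label $J\in[k]$, where $k\ge2$ and $\Prob(J=j)=p_j>0$. Given $J=j$, the client holds $n\ge2$ independent points $(x,y)\in\reals^d\times\reals$ from a distribution $P_j$ under which
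\[
y=\ip{\theta_j^*}{x}+\zeta .
\]
A client with more points simply uses $n$ of them. We write $\E_j$ and $\Prob_j$ for expectation and probability given $J=j$. The following hold for all $j\ne l$, all unit vectors $u$ and all $t\ge0$.
\begin{itemize}
\item[(A1)] $\|\theta_j^*\|\le R$ and $\|\theta_j^*-\theta_l^*\|\ge\Delta$.
\item[(A2)] $\E_j\ip{u}{x}^2\le1$ and $\Prob_j(|\ip{u}{x}|\le t)\le\Lambda t$, where $\Lambda\ge1$.
\item[(A3)] $\E_j[\zeta^2\mid x]\le\sigma^2$.
\end{itemize}
The PS knows $k$ and the bounds $R,\Delta,\Lambda,\sigma$. The laws of the features and of the noise are otherwise arbitrary and may differ across clusters. For instance, (A2) holds with $\Lambda=O(1)$, after scaling, for centered log-concave features with well-conditioned covariances of comparable size.

Anti-concentration is not assumed in \cite{SXY22}, but it cannot be dropped when $n$ is bounded. Let $\zeta=0$ and let $x$ be uniform on the signed coordinate vectors of $\reals^{n+1}$. The even-weight and the odd-weight vectors of $\{0,1\}^{n+1}$, taken with uniform proportions, then give the same law for a client's data.

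Put $m=\lfloor n/2\rfloor$. We denote a client's first $m$ points by $Z$ and its next $m$ points by $Z'$. These two \emph{views} are independent and identically distributed given $J$.

\medskip
\noindent{\bf Notations:}
Let $Y_j=\ind{J=j}$ and $p_{\min}=\min_jp_j$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $C,c_0$ denote positive absolute constants that may change from line to line. Running time counts arithmetic operations, and an eigendecomposition or a linear program of polynomial size is charged polynomial cost. Clients are \emph{fresh} if no earlier step has used them. In an expectation involving a learned function, that function is held fixed and the expectation is over a new client.

\section{Main Results}

The algorithm has three phases.
\begin{itemize}
\item[] Phase 1 \emph{(Lift and compress)} learns a map $F$ from views to $\reals^k$ such that the indicators $Y_j$ are nearly linear in $F(Z)$.
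\item[] Phase 2 \emph{(Select and fit)} uses $F(Z)$ to select clients that come mostly from one cluster, and fits a model to their second views.
\item[] Phase 3 \emph{(Fine-tune)} assigns clients to the fitted models and runs least squares.
\end{itemize}

\subsection{Federated lift and compress}

This phase does not use the regression structure. It applies to any triple $(J,Z,Z')$ with $J\in[k]$ in which $Z$ and $Z'$ are i.i.d.\ given $J$. It takes as input a base feature map $\psi$ from views to $\reals^D$ with $\|\psi\|\le1$.

\begin{phase}[Lift and compress]\label{phase:lift}
The parameters are $T,N\in\mathbb N$ and $\lambda\in(0,1]$. Start from $F_0\equiv0\in\reals^k$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item The PS sends $F_t$ to $N$ fresh clients. Each forms the lifted features
\[
\Psi=(1,\ F_t,\ F_t\otimes\psi)\in\reals^{1+k+kD}.
\]
\item The PS collects the average $\hat S$ of the matrices $\Psi(Z)\Psi(Z)^\top$, and the average $\hat K$ of the symmetric parts of the matrices $\Psi(Z)\Psi(Z')^\top$.
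\item The PS computes $W=(\hat S+\lambda I)^{-1/2}$ and a matrix $U$ of orthonormal eigenvectors for the $k$ largest eigenvalues of $W\hat KW$.
\item The PS sets $G=U^\top W\Psi$ and $F_{t+1}=G\cdot\ind{\|G\|\le\sqrt k/\lambda}$.
\end{enumerate}
The output is $F_T$.
\end{phase}

The map $F_t$ is stored as the $t$ matrices $U^\top W$ computed so far. It is therefore cheap to transmit and to evaluate, although its degree in $\psi$ grows with $t$.

For a map $F$ into $\reals^k$ and a positive function $H$ of a view, define
\[
\err_j(F)=\min_{\|c\|\le1}\E\big(Y_j-\ip{c}{F(Z)}\big)^2,
\qquad
\calL_j(H)=\frac14\,\E\Big[Y_jH(Z)+\frac{1-Y_j}{H(Z)}\Big].
\]
Thus $\calL_j(H)$ is small when $H$ is small on cluster $j$ and large on the other clusters.

\begin{theorem}\label{thm:lift}
Let $A\ge1$ and $\epsilon,\delta\in(0,1)$. Run Phase~\ref{phase:lift} with
\[
\eta=\frac{\epsilon}{18A^2},\qquad \lambda=\frac{\eta\epsilon}{16},\qquad
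T=\Big\lceil\frac1\eta\log\frac2\epsilon\Big\rceil,\qquad N=\Big\lceil\frac{18k^2T}{\lambda^8\delta}\Big\rceil .
\]
With probability at least $1-\delta$, for every $j\in[k]$ and every positive function $H=\ip{w}{\psi}$ with $\|w\|\le A$,
\[
\err_j(F_T)\le\calL_j(H)+\epsilon .
\]
The number of clients and the running time are polynomial in $k,D,A,1/\epsilon$ and $1/\delta$.
\end{theorem}

The function $H$ appears only in the analysis. For mixed regression with $n=2$, we will take $\psi$ to consist of a constant and the quadratic monomials in $(x,y)$. We will take $H$ to be a small multiple of $1+(y-\ip{\theta_j^*}{x})^2/s^2$, where $\sigma\le s\ll\Delta$.

\begin{remark}[Comparison to previous work]
Raising the degree by one and projecting back to $k$ dimensions is the implicit moment technique of Liu and Li \cite{LL22}, developed further in \cite{DK24,CQW26}. Those algorithms track the tensor powers of the parameters. They need unbiased estimators of these powers, which is where a known base distribution enters. No such estimators are available to us. We track no moments, and instead show that a prediction error decreases in every round. Layerwise products of features also appear in \cite{LSS13}. The descent argument follows the functional gradient view of boosting \cite{Fri01}, and the compression step uses a gap-free projection bound of the kind found in \cite{KSS20,SXY22}.
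\end{remark}

\subsubsection{Analysis of global iterations}

Theorem~\ref{thm:lift} follows from two lemmas. The first says that compression, which sees no labels, does as well as supervised regression on $\Psi$ for all $k$ labels at once. Let $S=\E[\Psi(Z)\Psi(Z)^\top]$ and $K=\E[\Psi(Z)\Psi(Z')^\top]$.

\begin{lemma}\label{lem:compress}
Suppose that $\|\hat S-S\|\le\lambda^2$ and $\|\hat K-K\|\le\lambda^2$ in round $t$. Then $\E[F_{t+1}F_{t+1}^\top]\preceq I$, and for every $j$ and every vector $a$,
\[
\err_j(F_{t+1})\le\E\big(Y_j-\ip{a}{\Psi(Z)}\big)^2+2\lambda\|a\|^2+4\lambda .
\]
\end{lemma}

The proof is in Appendix~\ref{app:lift}. Compression controls the error of the new predictor, but tells us nothing about its form or sign. We therefore need a descent direction that works from \emph{any} predictor $f$ and lies in the span of $1$, $f$ and $f\psi$. The second lemma provides one.

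\begin{lemma}\label{lem:descent}
For all $Y\in\{0,1\}$, $f\in\reals$ and $H>0$,
\[
(Y-f)(1-f-fH)\ \ge\ (Y-f)^2-\frac14\Big(YH+\frac{1-Y}{H}\Big).
\]
\end{lemma}
\begin{proof}
For $Y=1$ the inequality reads $f(1-f)H\le H/4$. For $Y=0$ it reads $f-f^2H\le1/(4H)$. Both follow by completing the square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
We have $\|\Psi\|^2\le3k/\lambda^2$ in every round. Given the past, the expected squared Frobenius norms of $\hat S-S$ and $\hat K-K$ are thus at most $9k^2/(\lambda^4N)$. By Markov's inequality and a union bound, the hypothesis of Lemma~\ref{lem:compress} holds in all rounds with probability at least $1-\delta$. We work on this event.

Fix $j$ and $H$, and write $e_t=\err_j(F_t)$ and $\calL=\calL_j(H)$. We may assume $\calL<\infty$. Let $f=\ip{c}{F_t}$ attain $e_t$, and put $g=1-f-fH$. Since $\E f^2\le1$ and $0<H\le A$, we have $\E g^2\le9A^2$. Lemma~\ref{lem:descent} gives
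\[
\E(Y_j-f-\eta g)^2\le e_t-2\eta(e_t-\calL)+9\eta^2A^2 .
\]
Moreover, $f+\eta g=\ip{a}{\Psi}$ for $a=(\eta,\ (1-\eta)c,\ -\eta\,c\otimes w)$, and $\|a\|^2\le\eta^2+(1-\eta)^2+\eta^2A^2\le2$. By Lemma~\ref{lem:compress},
\[
e_{t+1}-\calL\le(1-2\eta)(e_t-\calL)+9\eta^2A^2+8\lambda=(1-2\eta)(e_t-\calL)+\eta\epsilon .
\]
Since $e_0\le1$, it follows that $e_T-\calL\le(1-2\eta)^T+\epsilon/2\le\epsilon$.
\end{proof}

\subsection{Select and fit}

After Phase~\ref{phase:lift}, the indicator $Y_j$ is close to a linear function of $F=F_T$ with unknown coefficients. Phase 2 obtains such coefficients from a single view of a single client in cluster $j$. Its target is every cluster whose weight is at least a chosen level $p_*\in(0,1]$.

\begin{phase}[Select and fit]\label{phase:fit}
The parameters are $p_*$, $N'\in\mathbb N$ and $\gamma,\delta\in(0,1)$. Put $\tau=54k/\gamma$ and $\lambda'=\gamma p_*/108$. Let $(x',y')$ denote the first point of $Z'$.
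\begin{enumerate}
\item The PS lets $\hat Q$ be $\lambda'I$ plus the average, over $N'$ fresh clients, of
\[
F(Z)F(Z)^\top+\frac\tau2\big(F(Z)-F(Z')\big)\big(F(Z)-F(Z')\big)^\top .
\]
\item The PS draws $\lceil2p_*^{-1}\log(k/\delta)\rceil$ fresh \emph{seed} clients. For the first view $z$ of each seed and each integer $-1\le i\le\log_2(1/p_*)$, it forms the region
\[
\Gamma=\{z':F(z)^\top\hat Q^{-1}F(z')\ge2^i\}.
\]
\item For each region, $\theta_\Gamma$ minimizes the sum of $\ind{Z\in\Gamma}\,|y'-\ip{\theta}{x'}|$ over $N'$ fresh clients.
\item The PS keeps $\theta_\Gamma$ if the average over $N'$ fresh clients of
\[
\ind{Z\in\Gamma}\Big(\ind{|y'-\ip{\theta_\Gamma}{x'}|\le68\Lambda\sigma}-\tfrac12\Big)
\]
is at least $p_*/8$.
\end{enumerate}
The output is a maximal subset of the kept vectors with pairwise distances greater than $\Delta/2$.
\end{phase}

The first two steps also make no use of the regression structure. Together with Theorem~\ref{thm:lift}, the next result is a clustering algorithm for general mixtures observed in pairs.

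\begin{proposition}\label{prop:round}
Suppose that $\|F\|\le B$ and $N'\ge(1+2\tau)^2B^4/(\lambda'^2\delta)$. Let $\kappa=\gamma^2/(3000k)$. With probability at least $1-2\delta$, for every $j$ with $p_j\ge p_*$ and $\err_j(F)\le\kappa p_j$, some region satisfies
\begin{equation}\label{eq:good}
\Prob\big(\ind{Z\in\Gamma}\ne Y_j\big)\le\gamma p_j .
\end{equation}
\end{proposition}

Selecting clients by $Z$ does not change the law of $Z'$ within a cluster. Step 3 is therefore an ordinary regression problem with a small fraction of outliers. This leads to our main theorem.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), let $n\ge2$ and $m=\lfloor n/2\rfloor$, and suppose that
\begin{equation}\label{eq:snr}
\Delta\ \ge\ C\Lambda^5\,(k^2/p_*)^{1/m}\,\sigma .
\end{equation}
With the parameters given in Appendix~\ref{app:main}, Phases~\ref{phase:lift} and~\ref{phase:fit} use a number of clients and a running time of at most
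\begin{equation}\label{eq:cost}
(4d\Lambda R/\Delta)^{Cn}\,\big(k/(p_*\delta)\big)^{C}.
\end{equation}
With probability at least $1-\delta$, the output vectors lie within $280\Lambda^2\sigma$ of distinct true models, and these models include every $\theta_j^*$ with $p_j\ge p_*$.
\end{theorem}

When $\sigma=0$, condition \eqref{eq:snr} is vacuous and the recovery is exact. Taking $n=2$ and $p_*=p_{\min}$, noiseless mixed regression is solved in time polynomial in $d,k,1/p_{\min},\Lambda$ and $R/\Delta$, for all feature distributions that satisfy (A2). Proposition~\ref{prop:round} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:fit}.

\subsection{Global convergence}

To reduce the error below the noise level, we add the usual tail conditions.
\begin{itemize}
\item[(A4)] For all $j$, all unit $u$ and all $t$, $\ \Prob_j(|\ip{u}{x}|>|t|)\le2e^{-t^2/2}$ and $\E_j[e^{t\zeta}\mid x]\le e^{t^2\sigma^2/2}$.
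\end{itemize}

\begin{phase}[Fine-tune]\label{phase:tune}
The PS sends the output $\tilde\theta_1,\dots,\tilde\theta_k$ of Phase~\ref{phase:fit} to all remaining clients. Say that $\tilde\theta_j$ \emph{fits} a client if its residuals on all points of $Z$ have magnitude at most
\[
\tau_0=281\Lambda^2\sigma\sqrt{2\log(4mM/\delta)} .
\]
A client joins group $j$ if $\tilde\theta_j$ is the only vector that fits it. The output $\hat\theta_j$ is the least squares estimate from the second views of group $j$.
\end{phase}

\begin{theorem}\label{thm:global}
Assume (A1)--(A4) and \eqref{eq:snr} with $p_*=p_{\min}$. Suppose that $M$ is at least twice the quantity \eqref{eq:cost}, and that
\begin{equation}\label{eq:log}
\Delta\ge C\Lambda^3k^{1/m}\sigma\sqrt{\log(nM/\delta)} .
\end{equation}
With probability at least $1-3\delta$, after relabeling, the output of the three phases satisfies
\[
\|\hat\theta_j-\theta_j^*\|\le C\Lambda\sigma\sqrt{\frac{d+\log(k/\delta)}{nMp_j}}\qquad\text{for all }j\in[k].
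\]
\end{theorem}

Cluster $j$ holds about $nMp_j$ points. For $\Lambda=O(1)$, the bound therefore has the order of the least squares error with known labels. For fixed $n$, condition \eqref{eq:log} is no stronger in order than \eqref{eq:snr} unless $M/\delta$ is exponential in a power of $k$. The proof is in Appendix~\ref{app:global}.

\subsection{Lower bounds}

The second point on each client is what makes the problem tractable.

\begin{theorem}\label{thm:one}
Fix $b\ge1$. Consider instances of (A1)--(A3) in dimension $d+1$ with independent Gaussian noise and
\[
k=2d+1,\quad \Lambda=O(d^{3/2}),\quad R/\Delta=O(d),\quad \max_jp_j=\Omega(d^{-1/2}),\quad \Delta/\sigma\ge d^{\,b}.
\]
Suppose that on all such instances a polynomial-time algorithm, given one point per client, outputs with probability at least $2/3$ a list containing a vector within $\Delta/2$ of the model of the largest cluster. Then the worst-case lattice problem $\mathrm{GapSVP}$ can be solved to within a polynomial factor in quantum polynomial time.
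\end{theorem}

For $b\ge11$ and large $d$, these instances satisfy \eqref{eq:snr} with $n=2$ and $p_*$ of order $d^{-1/2}$. Theorem~\ref{thm:main} thus solves the same task in polynomial time from two points per client.

The signal-to-noise requirement is also necessary, up to the constant in its exponent.

\begin{theorem}\label{thm:snr}
Fix $n\ge1$. For all large $k$, there are two instances of (A1)--(A3) with $d=O(\log k)$, uniform weights, $R=\Delta=1$, $\Lambda=7$ and independent $N(0,\sigma^2)$ noise with $\sigma=k^{-1/(20n)}$, such that:
\begin{itemize}
\item[(i)] all clusters of both instances share one $O(\sqrt n)$-sub-Gaussian feature distribution;
\item[(ii)] some model of the first instance is at distance at least $1$ from every model of the second;
\item[(iii)] the laws of a client's $n$ points differ by at most $k^{-(\log k)/(800n)}$ in total variation.
\end{itemize}
Consequently, estimating the $k$ models to accuracy $\Delta/3$ with probability $2/3$ requires $k^{\Omega((\log k)/n)}$ clients.
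\end{theorem}

For fixed $n$, these instances satisfy the distributional assumptions of \cite{SXY22}. At the constant signal-to-noise ratio allowed there, some clients must therefore have a growing amount of data if polynomially many clients are to suffice. Both lower bounds are proved in Appendix~\ref{app:lower}.

\appendix

\section{Proof of Lemma~\ref{lem:compress}}\label{app:lift}

Let $Q=\hat S+\lambda I$, so that $W=Q^{-1/2}$. Since $\hat S\succeq0$ and $\lambda\le1$,
\[
Q\succeq\lambda I,\qquad S\preceq Q\preceq S+2\lambda I .
\]
Let $\mu_l=\E_l\Psi(Z)$. Conditional independence of the views gives $K=\sum_lp_l\mu_l\mu_l^\top$. Hence $K$ has rank at most $k$, and $K\preceq S$.

Fix $j$, and put $b=\E[Y_j\Psi]=p_j\mu_j$ and $v=Wb$. Since $bb^\top\preceq K$,
\[
vv^\top\preceq WKW\preceq I .
\]
For every $a$,
\begin{equation}\label{eq:ridge}
p_j-\|v\|^2\le p_j-2\ip{a}{b}+a^\top Qa\le\E\big(Y_j-\ip{a}{\Psi}\big)^2+2\lambda\|a\|^2 ,
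\end{equation}
because the left side is the minimum over $a$ of the middle expression.

Next, $\|W(\hat K-K)W\|\le\lambda$. By Weyl's inequality, the $(k+1)$-th largest eigenvalue of $W\hat KW$ is at most $\lambda$. So every unit vector $u$ orthogonal to the columns of $U$ satisfies
\[
\ip{u}{v}^2\le u^\top WKWu\le u^\top W\hat KWu+\lambda\le2\lambda .
\]
The vector $c=U^\top v$ therefore satisfies $\|v\|^2-2\lambda\le\|c\|^2\le1$.

Finally, we account for the truncation. We have $\E[GG^\top]=U^\top WSWU\preceq I$ and $\E[Y_jG]=c$. The first relation gives $\E[F_{t+1}F_{t+1}^\top]\preceq I$. By Markov's inequality it also gives $\Prob(\|G\|>\sqrt k/\lambda)\le\lambda^2$. Let $f=\ip{c}{F_{t+1}}$. Then $\E f^2\le\|c\|^2$, and the Cauchy--Schwarz inequality gives $\E[Y_jf]\ge\|c\|^2-\lambda$. Hence
\[
\err_j(F_{t+1})\le\E(Y_j-f)^2\le p_j-\|c\|^2+2\lambda\le p_j-\|v\|^2+4\lambda .
\]
Combining this with \eqref{eq:ridge} proves the lemma. \qed

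\section{Proofs for Phase~\ref{phase:fit}}\label{app:fit}

\subsection{Proof of Proposition~\ref{prop:round}}

In this proof, let $S=\E[FF^\top]$. Let $\mu_l$ and $V_l$ be the mean and covariance of $F(Z)$ in cluster $l$, and let $V=\sum_lp_lV_l$. Each matrix averaged in Step 1 has mean $S+\tau V$ and Frobenius norm at most $(1+2\tau)B^2$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:Q}
S+\tau V\preceq\hat Q\preceq S+\tau V+2\lambda'I .
\end{equation}
We condition on such a $\hat Q$.

Fix $j$ as in the statement, and put $b=p_j\mu_j$. For a view $z$, let $f_z=p_jF(z)^\top\hat Q^{-1}F$. When $z$ is drawn from cluster $j$, the mean of the random function $f_z$ is $\bar f=b^\top\hat Q^{-1}F$. We bound its bias and its variance.

Let $c$ attain $\err_j(F)$. Since $Y_j$ is a function of $J$, we have $c^\top Vc=\E\,\mathrm{Var}(\ip{c}{F}\mid J)\le\err_j(F)$. By \eqref{eq:Q},
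\[
\E(Y_j-\bar f)^2\le p_j-b^\top\hat Q^{-1}b\le p_j-2\ip{c}{b}+c^\top\hat Qc\le(1+\tau)\,\err_j(F)+2\lambda' .
\]
Using $S\preceq\hat Q$, then $p_jV_j\preceq V$, and then $\tau V\preceq\hat Q$, we also get
\[
\E_z\E(f_z-\bar f)^2=p_j^2\,\Tr(\hat Q^{-1}S\hat Q^{-1}V_j)\le p_j\Tr(\hat Q^{-1}V)\le p_jk/\tau .
\]
Each of $(1+\tau)\kappa p_j$, $2\lambda'$ and $p_jk/\tau$ is at most $\gamma p_j/54$. Therefore $\E_z\E(Y_j-f_z)^2\le\gamma p_j/18$.

By Markov's inequality, each seed has probability at least $p_*/2$ of coming from cluster $j$ and satisfying $\E(Y_j-f_z)^2\le\gamma p_j/9$. Some seed does so except with probability $\delta/k$. Take this seed, and take an integer $i$ with $p_j2^i\in[1/3,2/3]$. This $i$ lies in the range used in Step 2, and the corresponding region is $\Gamma=\{f_z\ge p_j2^i\}$. Whenever $\ind{Z\in\Gamma}\ne Y_j$, we have $|Y_j-f_z(Z)|\ge1/3$. This gives \eqref{eq:good}, and a union bound over $j$ completes the proof. \qed

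\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Set
\[
\gamma=\frac1{8\Lambda},\qquad \kappa=\frac{\gamma^2}{3000k},\qquad
\omega=\frac{(\kappa^2p_*)^{1/m}}{16},\qquad s=\frac{\omega\Delta}{\Lambda},\qquad L^2=\frac{5dR^2}{\omega}.
\]
Condition \eqref{eq:snr} gives $\sigma\le s$. Since $\Delta\le2R$, we also have $s\le R\le L$.

For a point $o=(x,y)$, let $\bar o=L^{-1}(Rx,y)\,\ind{\|(Rx,y)\|\le L}$. For a view $Z=(o_1,\dots,o_m)$, define
\[
\psi(Z)=\bigotimes_{i=1}^m\frac{(1,\ \bar o_i\otimes\bar o_i)}{\sqrt2}.
\]
Then $\|\psi\|\le1$ and $D=(1+(d+1)^2)^m$. We run Phase~\ref{phase:lift} with
\[
A=(4L^2/s^2)^m,\qquad\epsilon=\kappa p_*/2 .
\]
We run Phase~\ref{phase:fit} with $N'$ equal to a sufficiently large fixed power of $dkA\Lambda/(p_*\delta)$. Since
\[
A=(20\cdot16^3\,d\Lambda^2R^2/\Delta^2)^m(\kappa^2p_*)^{-3},
\]
the total cost is bounded by \eqref{eq:cost}. Each step below fails with probability $O(\delta)$, so the theorem follows after dividing $\delta$ by a constant.

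\paragraph{Step 1: a function that separates cluster $j$.}
Define
\[
h_j(o)=1+\frac{L^2}{s^2}\big\langle(-\theta_j^*/R,\,1),\ \bar o\big\rangle^2,
\qquad H_j(Z)=\kappa\,2^{-m}\prod_{i=1}^mh_j(o_i).
\]
If $o$ is truncated, then $h_j(o)=1$. Otherwise $h_j(o)=1+(y-\ip{\theta_j^*}{x})^2/s^2$. The coefficient vector of $h_j$ with respect to $(1,\bar o\otimes\bar o)/\sqrt2$ has norm at most $(2+8L^4/s^4)^{1/2}\le4L^2/s^2$. So $H_j=\ip{w}{\psi}$ for some $w$ with $\|w\|\le A$.

On cluster $j$, assumption (A3) gives $\E_jh_j\le2$. Now let $l\ne j$. Since $\E_l\|(Rx,y)\|^2\le dR^2+(R+\sigma)^2\le5dR^2$, a point is truncated with probability at most $\omega$. In cluster $l$, the residual of $\theta_j^*$ is $X+\zeta$, where $X=\ip{\theta_l^*-\theta_j^*}{x}$. We use the elementary inequality $1+\alpha^2\le2(1+(\alpha+\beta)^2)(1+\beta^2)$ with $\alpha=X/s$ and $\beta=\zeta/s$. Together with (A3), it gives
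\[
\E_l\frac1{1+(X+\zeta)^2/s^2}\le4\,\E_l\frac1{1+X^2/s^2}
=4\int_0^\infty\frac{2t}{(1+t^2)^2}\,\Prob_l(|X|\le ts)\,dt .
\]
By (A1) and (A2), $\Prob_l(|X|\le ts)\le\Lambda ts/\Delta=\omega t$. The right side is thus at most $2\pi\omega$. Adding the truncation probability yields $\E_l[1/h_j]\le8\omega$.

The $m$ points of a view are independent given the label. Therefore
\[
\calL_j(H_j)\le\frac14\Big(\kappa p_j+\frac{(16\omega)^m}{\kappa}\Big)=\frac{\kappa(p_j+p_*)}4 .
\]
By Theorem~\ref{thm:lift}, $\err_j(F_T)\le\kappa p_j$ whenever $p_j\ge p_*$. Proposition~\ref{prop:round}, applied with $B=\sqrt k/\lambda$, gives each such $j$ a region that satisfies \eqref{eq:good}.

\paragraph{Step 2: the fit on a good region.}
Let $p_j\ge p_*$, and let $\Gamma$ satisfy \eqref{eq:good}. Index the $N'$ clients used to fit $\theta_\Gamma$ by $i$. Let $\chi_i=\ind{Z_i\in\Gamma}(2\cdot\ind{J_i=j}-1)$, and define
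\[
\Phi(u)=\frac1{N'}\sum_i\chi_i\,|\ip{u}{x_i'}| .
\]
For every unit $u$ and every cluster $l$, assumption (A2) gives
\begin{equation}\label{eq:l1}
\frac1{2\Lambda}=\int_0^{1/\Lambda}(1-\Lambda t)\,dt\le\E_l|\ip{u}{x}|\le1 .
\end{equation}
Since $x_i'$ is independent of $Z_i$ given $J_i$,
\[
\E\Phi(u)\ge\frac{(1-\gamma)p_j}{2\Lambda}-\gamma p_j\ge\frac{5p_j}{16\Lambda}.
\]
Symmetrization and contraction give $\E\sup_{\|u\|=1}|\Phi(u)-\E\Phi(u)|\le4\sqrt{d/N'}$. By the inequalities of Markov and Chebyshev, with probability at least $1-\delta/k$,
\[
\Phi(u)\ge\frac{p_j\|u\|}{4\Lambda}\ \ \text{for all }u,
\qquad\text{and}\qquad
\frac1{N'}\sum_i\ind{J_i=j}\,|\zeta_i'|\le2p_j\sigma .
\]

Let $u=\theta_\Gamma-\theta_j^*$, and consider moving from $\theta_j^*$ to $\theta_\Gamma$. The loss of a selected client from cluster $j$ increases by at least $|\ip{u}{x_i'}|-2|\zeta_i'|$. The loss of any other selected client decreases by at most $|\ip{u}{x_i'}|$. Optimality of $\theta_\Gamma$ gives $0\ge\Phi(u)-4p_j\sigma$, and hence
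\begin{equation}\label{eq:lad}
\|\theta_\Gamma-\theta_j^*\|\le16\Lambda\sigma .
\end{equation}

\paragraph{Step 3: pruning.}
There are polynomially many regions. By Chebyshev's inequality, with probability at least $1-\delta$, every average used to decide whether to keep a vector differs from its mean by less than $p_*/8$.

Suppose that $\Gamma$ satisfies \eqref{eq:good} and \eqref{eq:lad}. In cluster $j$, the residual of $\theta_\Gamma$ has second moment at most $(17\Lambda\sigma)^2$. It therefore has magnitude at most $68\Lambda\sigma$ with probability at least $15/16$. Since $\gamma\le1/8$, the mean of the test statistic is at least
\[
\frac78\,p_j\cdot\frac7{16}-\frac18\,p_j\cdot\frac12\ \ge\ \frac{p_*}4 .
\]
So $\theta_\Gamma$ is kept.

Conversely, suppose that some $\theta_\Gamma$ is kept. Its test statistic then has positive mean. By conditional independence of the views, some cluster $l$ satisfies $\Prob_l(|y-\ip{\theta_\Gamma}{x}|\le68\Lambda\sigma)>1/2$. Since $\Prob_l(|\zeta|>2\sigma)\le1/4$, it follows that
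\[
\Prob_l\big(|\ip{\theta_\Gamma-\theta_l^*}{x}|\le70\Lambda\sigma\big)>1/4 .
\]
By (A2), $\|\theta_\Gamma-\theta_l^*\|\le280\Lambda^2\sigma$. This is less than $\Delta/4$ by \eqref{eq:snr}.

Thus two kept vectors are more than $\Delta/2$ apart exactly when they are close to different models. The output contains exactly one vector for each model that is close to a kept vector, and this includes every model with $p_j\ge p_*$. All the steps remain valid when $\sigma=0$. \qed

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

Condition on the success of Theorem~\ref{thm:main}, and relabel so that $\|\tilde\theta_j-\theta_j^*\|\le280\Lambda^2\sigma$ for all $j$. At least $M/2$ fresh clients remain.

By (A4), the residual of $\tilde\theta_j$ on a point from $P_j$ exceeds $\tau_0$ in magnitude with probability at most $\delta/(mM)$. So with probability at least $1-\delta$, every remaining client is fitted by the estimate of its own model. On this event no client joins a wrong group. Group $j$ then equals the set $I_j$ of clients from cluster $j$ that join it.

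If both $\tilde\theta_j$ and $\tilde\theta_l$ fit a client, then $|\ip{\tilde\theta_j-\tilde\theta_l}{x}|\le2\tau_0$ at all $m$ points of $Z$. Since $\|\tilde\theta_j-\tilde\theta_l\|\ge\Delta/2$, assumption (A2) bounds the probability of this by $(4\Lambda\tau_0/\Delta)^m$. By \eqref{eq:log}, this is at most $1/(4k)$. A client from cluster $j$ therefore joins group $j$ with probability at least $1/2$. By a Chernoff bound, $|I_j|\ge Mp_j/8$ for all $j$, with probability at least $1-\delta/3$.

Now condition on all labels and first views, which determine the sets $I_j$. The second views of $I_j$ consist of $N_j=m|I_j|$ independent points from $P_j$. Let $\mathbf X$ be their feature matrix and $\boldsymbol\zeta$ their noise vector. By \eqref{eq:l1}, $\E_j[xx^\top]\succeq I/(4\Lambda^2)$. The lower bound on $M$ ensures $N_j\ge C\Lambda^4(d+\log(k/\delta))$. The standard net bound for sub-Gaussian sample covariances \cite[Chapter 4]{Ver18} then gives $\mathbf X^\top\mathbf X\succeq N_jI/(8\Lambda^2)$ with probability at least $1-\delta/(3k)$.

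Given $\mathbf X$, the vector $(\mathbf X^\top\mathbf X)^{-1/2}\mathbf X^\top\boldsymbol\zeta\in\reals^d$ is $\sigma$-sub-Gaussian by (A4). Its norm is thus at most $C\sigma\sqrt{d+\log(k/\delta)}$ with probability at least $1-\delta/(3k)$. Hence
\[
\|(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\boldsymbol\zeta\|\le C\Lambda\sigma\sqrt{\frac{d+\log(k/\delta)}{N_j}} .
\]
Since $N_j\ge nMp_j/24$, a union bound finishes the proof. \qed

\section{Proofs of the lower bounds}\label{app:lower}

The auxiliary symbols in each subsection are local to that subsection.

\subsection{Proof of Theorem~\ref{thm:one}}

Let $\rho(t)=e^{-\pi t^2}$. In the continuous learning with errors problem $\mathrm{CLWE}_{\beta,g}$, one receives independent pairs $(x,u)$, where $x\in\reals^d$ has density $\rho(\|x\|)$. The task is to distinguish two cases.
\begin{itemize}
\item \emph{Planted:} $u=g\ip{v}{x}+e\bmod1$. Here $v$ is a uniformly random unit vector shared by all samples, and $e$ is independent with density $\rho(e/\beta)/\beta$.
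\item \emph{Null:} $u$ is uniform on $[0,1)$ and independent of $x$.
\end{itemize}
Bruna, Regev, Song and Tang \cite{BRST21} proved the following. If $\beta\in(0,1)$, $g\ge2\sqrt d$ and $g/\beta$ is polynomially bounded, then $\mathrm{GapSVP}$ with approximation factor $\tilde O(d/\beta)$ reduces to $\mathrm{CLWE}_{\beta,g}$ in quantum polynomial time. We take $g=2\sqrt d$ and $\beta=d^{-b}$, and use a rejection step similar to theirs.

Given $(x,u)$, output $(x,y)$ with $y=u+i$ with probability $\rho(u+i)/2$, for each $i\in\mathbb Z$. With the remaining probability, discard the sample. The acceptance probability lies between $\rho(1/2)/2$ and $1$.

In the planted case, define the integer $J=g\ip{v}{x}+e-y$. The joint density of an accepted triple $(x,J,y)$ is proportional to
\[
\rho(\|x\|)\ \rho\Big(\frac{y+J-g\ip{v}{x}}{\beta}\Big)\ \rho(y).
\]
Put $G=1+\beta^2+g^2$. Completing the square in $y$, and then in $\ip{v}{x}$, shows three facts.
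\begin{itemize}
\item Given $(x,J)$, the response $y$ is Gaussian with mean $(g\ip{v}{x}-J)/(1+\beta^2)$ and variance $\beta^2/(2\pi(1+\beta^2))$.
\item Given $J$, the vector $x$ is Gaussian with mean $(gJ/G)v$. Its variance is $(1+\beta^2)/(2\pi G)$ along $v$ and $1/(2\pi)$ in the orthogonal directions.
\item $\Prob(J=j)$ is proportional to $e^{-\pi j^2/G}$.
\end{itemize}
In particular, $J=0$ is the largest cluster, with weight $\Omega(d^{-1/2})$. Also $\Prob(|J|>d)=e^{-\Omega(d)}$, so conditioning on $|J|\le d$ changes the law of polynomially many samples by $o(1)$ in total variation.

After this conditioning, we have a mixed regression with $k=2d+1$, feature vector $(x,1)/\sqrt d$ and models
\[
\theta_j^*=\frac{\sqrt d\,(gv,\,-j)}{1+\beta^2},\qquad |j|\le d .
\]
Assumptions (A1) and (A3) hold with $\Delta=\sqrt d/2$, $R=3d^{3/2}$ and $\sigma=\beta$.

To check (A2), let $(w,w_0)$ be a unit vector, and let $X=\ip{w}{x}+w_0$ within one cluster. The mean of $x$ has norm at most $\sqrt d/2$, so $\E X^2\le d$. If $\|w\|\ge1/(4\sqrt d)$, then $\mathrm{Var}(X)\ge c_0/d^2$. Otherwise $|\E X|\ge1/2$. In both cases $\E X^2\ge c_0/d^2$. Every Gaussian variable satisfies $\Prob(|X|\le t)\le Ct/\sqrt{\E X^2}$. Hence (A2) holds with $\Lambda=O(d^{3/2})$.

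Run the supposed algorithm on the accepted samples, stopping it at its time bound. For each listed vector, let $\hat w$ be its first $d$ coordinates divided by $\sqrt d$. Estimate $\E\cos(2\pi(u-\ip{\hat w}{x}))$ from fresh CLWE samples. In the null case, this expectation is $0$ for every $\hat w$. In the planted case, it equals $\exp(-\pi\|\hat w-gv\|^2-\pi\beta^2)$. A vector within $\Delta/2$ of $\theta_0^*$ gives $\|\hat w-gv\|\le1/4+g\beta^2\le1$, so the expectation is at least $e^{-2\pi}$. We can therefore distinguish the two cases with constant advantage in polynomial time. \qed

\subsection{Proof of Theorem~\ref{thm:snr}}

We choose features for which a client's law is nearly determined by fewer than $k$ statistics of its model. We then match these statistics by the pigeonhole principle, in the spirit of \cite{RV17}. Throughout, $n$ is fixed and $k$ is large. Let
\[
d=\lceil8\log(2k)\rceil,\qquad \varepsilon=k^{-1/(10n)},\qquad \sigma=\sqrt\varepsilon,\qquad \nu=\lceil\varepsilon^{-3}\rceil,\qquad q=\lfloor d/200\rfloor .
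\]

\paragraph{Features.}
Let $\xi$ be uniform on $[-1,1]^d$. For a unit vector $u$, the variable $\ip{u}{\xi}$ is log-concave with variance $1/3$. Its density $g_u$ is therefore at most $\sqrt3$ \cite[Lemma 5.5]{LV07}.

The slabs $\{v:\ip{u}{v}\in I\}$, with $I$ an interval, have VC dimension $O(d)$. By the VC uniform deviation bound \cite[Section 8.3]{Ver18}, there are points $v_1,\dots,v_\nu\in[-1,1]^d$ whose empirical measure agrees with the law of $\xi$ on every slab to within $C\sqrt{d/\nu}\le\varepsilon$. Let
\[
x=v_a+\varepsilon\xi,
\]
where $a$ is uniform on $[\nu]$ and independent of $\xi$.

The density of $\ip{u}{x}$ at $t$ is the average of the function $v\mapsto\varepsilon^{-1}g_u((t-\ip{u}{v})/\varepsilon)$ over the points $v_a$. This function is bounded by $\sqrt3/\varepsilon$, and its superlevel sets are slabs. Replacing the empirical measure by the law of $\xi$ thus changes the average by at most $\sqrt3$. After the replacement, the average is a convolution of $g_u$ with a probability density, so it is at most $\sqrt3$. Hence $\Prob(|\ip{u}{x}|\le t)\le4\sqrt3\,t\le7t$.

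Since $|\ip{u}{v_a}|\le\sqrt d$, integrating the tail gives $\E\ip{u}{x}^2\le1/3+\varepsilon d+\varepsilon^2/3\le1$. So (A2) holds with $\Lambda=7$. Finally, $\varepsilon\le e^{-d/(100n)}$. For $t\le\sqrt d$, we therefore have
\[
\Prob(|\ip{u}{v_a}|>t)\le2e^{-t^2/2}+\varepsilon\le3e^{-t^2/(100n)},
\]
and the probability is zero for larger $t$. This proves (i).

\paragraph{Models.}
A Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of the cube. A greedy choice thus gives a set $\mathcal C\subset\{\pm d^{-1/2}\}^d$ of $2k$ unit vectors with pairwise distances at least $1$.

For $\mathbf a\in[\nu]^n$ and $\theta\in\mathcal C$, let $c_{\mathbf a}(\theta)\in\reals^n$ have coordinates $\varepsilon\lfloor\ip{\theta}{v_{a_i}}/\varepsilon\rfloor$. This vector lies in a grid of at most $(3\sqrt d/\varepsilon)^n$ points. For each $\mathbf a$, each grid point $\mathbf c$ and each $I\subseteq[d]$ with $|I|\le q$, consider the statistic
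\[
\theta\ \mapsto\ \ind{c_{\mathbf a}(\theta)=\mathbf c}\prod_{i\in I}\mathrm{sign}(\theta_i)\ \in\{-1,0,1\}.
\]
The number $r$ of these statistics satisfies
\[
r\le(3\nu\sqrt d/\varepsilon)^n\,(200e)^{d/200}\le k^{0.4+o(1)}\,k^{0.26}\le k^{0.7}.
\]
Summing the statistics over a $k$-element subset of $\mathcal C$ gives one of at most $(2k+1)^r<2^k\le\binom{2k}{k}$ vectors. So two different $k$-element subsets $\Theta$ and $\Theta'$ have the same sums. We take them as the two sets of models, which gives (ii). On the cube, every polynomial agrees with a multilinear one of no larger degree. Hence, for every polynomial $\pi$ of degree at most $q$ and all $\mathbf a,\mathbf c$,
\begin{equation}\label{eq:match}
\sum_{\theta\in\Theta}\ind{c_{\mathbf a}(\theta)=\mathbf c}\,\pi(\theta)=\sum_{\theta\in\Theta'}\ind{c_{\mathbf a}(\theta)=\mathbf c}\,\pi(\theta).
\end{equation}

\paragraph{Total variation.}
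Condition on a client's indices $\mathbf a$ and its $n\times d$ feature matrix $\mathbf X$. These have the same law in both instances and are independent of the label. Given the model $\theta$, the responses have law $N(\mathbf c+h,\sigma^2I)$, where $\mathbf c=c_{\mathbf a}(\theta)$ and $h=\mathbf X\theta-\mathbf c$. We have
\[
\|h\|/\sigma\le\sqrt n\,\varepsilon(1+\sqrt d)/\sigma\le\varepsilon^{1/3}.
\]
Expand the likelihood ratio of $N(\mathbf c+h,\sigma^2I)$ to $N(\mathbf c,\sigma^2I)$ in Hermite polynomials. The term of degree $t$ is a polynomial of degree $t$ in $h$, and its squared $L^2$ norm is $(\|h\|/\sigma)^{2t}/t!$. By orthogonality and the Cauchy--Schwarz inequality, dropping all terms of degree above $q$ changes the density by at most $\varepsilon^{q/3}$ in $L^1$.

For fixed $\mathbf c$ and fixed responses, the truncated density is a polynomial of degree at most $q$ in $\theta$. By \eqref{eq:match}, the averages of the truncated densities over $\Theta$ and over $\Theta'$ coincide. The total variation distance between the two laws is therefore at most
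\[
\varepsilon^{q/3}\le k^{-(\log k)/(800n)},
\]
which proves (iii). By (ii), no set of $k$ estimates has accuracy $1/3$ for both instances. Success with probability $2/3$ on both thus requires $M\varepsilon^{q/3}\ge1/3$. \qed

\end{document}
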